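# An asymptotically optimal simplicial algorithm for Lipschitz complementarity problems with bounds and a random constant term

Claude

*Autonomous unpublished manuscript*

In fixed dimension $n\ge2$, solving a Lipschitz complementarity problem on a box with residual $\varepsilon$ takes order $\varepsilon^{1-n}$ function evaluations in the worst case. We determine the cost when a constant vector, drawn uniformly from a small fixed cube, is added to the function. If the solutions lie on faces of dimension at most $k\ge1$, a simplicial algorithm on a randomly translated grid solves the perturbed problem with an expected number of at most $(2k+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations of components, as $\varepsilon\to0$. No algorithm has a smaller leading term on this class. Differentiability, monotonicity and regularity are not assumed. For Hölder exponent $\gamma<1$ the optimal expected cost is instead of order $\varepsilon^{(n-1)(1-1/\gamma)}$.

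*Key words:* Simplicial algorithm, restart, nonlinear complementarity problem, smoothed complexity.

## 1. Introduction

Given a continuous function $f$ from $C=[0,1]^n$ into $R^n$, the nonlinear complementarity problem with lower and upper bounds asks for an $x\in C$ such that, for every $l$,

$$f_l(x)\ge0\ \text{ if } x_l=0,\qquad f_l(x)=0\ \text{ if } 0<x_l<1,\qquad f_l(x)\le0\ \text{ if } x_l=1. \tag{1.1}$$

Other finite bounds reduce to these by scaling. Brouwer's problem for a map $\phi:C\to C$ is the case $f(x)=x-\phi(x)$.

A simplicial algorithm solves a piecewise linear approximation of the problem. It gains accuracy by restarting on a finer grid, or by refining the grid continuously as in Eaves and Saigal [5]. Van der Laan and Talman [9] gave a restart algorithm for (1.1) and observed that a restart on a $k$-dimensional face of $C$ can take as few as $k+1$ steps, against $n+1$ for the equivalent zero point problem. These are best-case numbers. They leave open what higher accuracy typically costs, and whether that cost is governed by $k$.

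The known answers lie far apart. For Lipschitz functions, Hirsch, Papadimitriou and Vavasis [6] proved that the worst-case cost is exponential in the number of digits. Its exact order is $\varepsilon^{1-n}$, even for randomized algorithms [2, 3]. For smooth functions, Saigal and Todd [12] obtained quadratic convergence near a nonsingular zero. Probabilistic results include Renegar's average case analysis of piecewise linear paths [11] and the optimal average cost for smooth functions of one variable [10]. Closest to our setting, Attias et al. [1] find an approximate fixed point of a randomly perturbed smooth map of the ball in time $e^{O(n)}/\varepsilon$.

In the spirit of smoothed analysis [14], we let $f$ be any Lipschitz function and solve (1.1) for $f+q$, where $q$ is uniform on a cube of side $\sigma$. Put

$$\Lambda(\varepsilon)=\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

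Fix $n$ and $\sigma\le\frac12$, and consider functions with Lipschitz constant one whose perturbed solutions lie on faces of dimension at most $k\ge1$. We prove that the optimal expected number of evaluations of components is asymptotic to $2k\Lambda(\varepsilon)$. If the whole vector $f(x)$ counts as one evaluation, it is asymptotic to $2\Lambda(\varepsilon)$ in every dimension. The optimum is attained by a simplicial algorithm that terminates for every continuous function and uses neither $\sigma$ nor the Lipschitz constant. We also determine the order of the cost for Hölder functions, which is a power of $1/\varepsilon$. All results concern fixed $n$, and the dependence on $n$ in [1] is not improved.

Several ingredients are known. Predicting the next simplex from the Jacobian on the last one is due to Saigal and Todd [12], and keeping a Jacobian for several steps is Shamanskii's method [13]. A theorem of Dorronsoro [4] says that a Lipschitz function is nearly affine at most places and scales, and we prove the elementary version that we need. The division into rough, degenerate and good regions follows Jones [7]. What has to be added is a way to make unverified jumps without losing the path, and a bound on the work done away from the good regions.

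Section 2 recalls the zero point problem and the deformation algorithm. Section 3 adds restarts to its path, and Section 4 counts the steps. The matching lower bound is proved in Section 5, and Hölder functions are treated in Section 6. Section 7 contains some remarks.

## 2. The zero point problem and the deformation algorithm

Throughout, $n\ge2$, $|\cdot|$ is the maximum norm, $e(l)$ is the $l$-th unit vector and $o$ is the centre of $C$. The vector $q$ is uniform on $[-\sigma/2,\sigma/2]^n$, with $0<\sigma\le\frac12$. An *evaluation* returns one number $f_l(x)+q_l$. A point of $C$ is an *$\varepsilon$-solution* if it solves (1.1) for $f+q+d$, for some vector $d$ with $|d|\le\varepsilon$. The number of indices $l$ with $0<x_l<1$ is denoted by $k(x)$.

Let $p$ be the projection onto $C$. As in [9], define

$$g(z)=f(p(z))+z-p(z),\qquad G(z)=g(z)+q.$$

Then $p(z)$ is a $|G(z)|$-solution. With $v=o-f(o)-q$ we have

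$$|G(z)-(z-v)|\le\Delta:=\tfrac12+\max_{x\in C}|f(x)-f(o)|. \tag{2.1}$$

Choose $\omega$ uniformly in $[0,1)^n$, independently of $q$, and put $\Gamma_i=\omega+2^{-i}Z^n$. The set $R^n\times\{2^{-i}\}$ is called *level $i$*, and the region between levels $i$ and $i+1$ is *layer $i$*. We use Todd's triangulation $J_3$ of $R^n\times(0,1]$, translated by $\omega$. It has the following properties [15].

(a) Its vertices are the points $(w,2^{-i})$ with $w\in\Gamma_i$, $i\ge0$.

(b) Each $(n+1)$-simplex lies in some layer $i$, and its projection on $R^n$ has diameter at most $2^{-i}$.

(c) Level $i$ carries the Union Jack triangulation of $\Gamma_i$. Each of its $n$-simplices is the convex hull of a chain of $n$ grid edges, one in each coordinate direction.

A simplex contained in a level is identified with its projection. The vertex $(w,2^{-i})$ receives the label $G(w)$ if $i\ge1$, and $w-v$ if $i=0$.

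**Definition 2.1.** A simplex is *complete* if some convex combination of its labels is zero. The same combination of its projected vertices is a *zero point* of the simplex.

Every label is $q$ plus a vector that does not depend on $q$. So with probability one no simplex of dimension less than $n$ is complete. Then the labels of a complete $n$-simplex are affinely independent, each complete $(n+1)$-simplex has exactly two complete facets, and level $0$ contains exactly one complete $n$-simplex. For the remaining $q$, the usual lexicographic rule gives the same properties.

The deformation algorithm [5] starts at level $0$ and passes from one complete facet to the next by a linear programming pivot step. By (2.1), all zero points lie within $\Delta$ of $v$. Hence each layer contains finitely many complete simplices.

Suppose that $f$ has Lipschitz constant $L$, so that $g$ has Lipschitz constant $L+1$. The letter $c$ will denote positive constants depending only on $n$ and $L$. Let $\Omega$ be the cube of radius $L+5$ about $o-f(o)$. It does not depend on $q$ or $\omega$, and it contains every point within distance $2$ of a projected complete simplex.

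**Lemma 2.2.** *Let $f$ have Lipschitz constant $L$, and fix $\omega$.*

(i) *The probability that $G$ has a zero in a Borel set $E$ is at most $c\sigma^{-n}\operatorname{vol}E$.*

(ii) *A simplex in layer $i$ is complete with probability at most $c\sigma^{-n}2^{-in}$.*

(iii) *The expected number of complete simplices in a layer is at most $c\sigma^{-n}$.*

**Proof.** The density of $q$ is at most $\sigma^{-n}$. In (i) we need $-q\in g(E)$, and $\operatorname{vol}g(E)\le c\operatorname{vol}E$. Statement (ii) is trivial for $i=0$. For $i\ge1$, the vector $-q$ must lie in the convex hull of the values of $g$ at the vertices, a set of diameter at most $(L+1)2^{-i}$. Finally, at most $c2^{in}$ simplices of layer $i$ project into $\Omega$, which gives (iii). □

The deformation algorithm therefore reaches grid size $\varepsilon\le\frac12$ after an expected number of at most $c\sigma^{-n}\ln(1/\varepsilon)$ pivot steps. To do better we must skip layers.

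## 3. The path with restarts

Let $K=\lceil\log_2(1/\varepsilon)\rceil$, and let $m\ge1$ and $S\ge2$ be integers. Put $B=mS$ and $\nu=\lceil K/B\rceil$.

A *door* is a complete $n$-simplex in one of the levels $0,B,\dots,\nu B$. The *nodes* of our graph are the doors and the complete $(n+1)$-simplices of layers $0,\dots,\nu B-1$. Two $(n+1)$-simplices are linked if they share a complete facet that is not a door. A door is linked to the $(n+1)$-simplices containing it. Its *upper link* leads to the coarser side and its *lower link* to the finer side. The starting door and the doors of level $\nu B$ have degree one, and all other nodes have degree two.

Suppose that the path reaches a door $\tau$ of level $j$, $0<j<\nu B$, through its upper link. Unless $\tau$ meets one of the hyperplanes $z_l=0$ or $z_l=1$, we make the following *attempt* to restart at level $j+B$.

Let $I$ be the set of indices $l$ with $0<z_l<1$ on $\tau$. Let $A$ be the Jacobian of the affine interpolant of $G$ on $\tau$, which is nonsingular. Define $\hat G$ like $G$, but with $p_l$ fixed at its value on $\tau$ for $l\notin I$, and put

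$$\Phi(y)=y-A^{-1}\hat G(y).$$

Let $y^0$ be a vertex of $\tau$. For $t=1,\dots,S-1$, obtain $y^t$ by rounding $\Phi(y^{t-1})$ coordinatewise to a nearest point of $\Gamma_{j+tm}$. Put $\bar y=\Phi(y^{S-1})$, and let $\tau'$ be an $n$-simplex of level $j+B$ containing $\bar y$. The attempt *succeeds* if $\bar y\in\tau$ and $\tau'$ is a door that has not been visited.

The complementarity structure reduces the cost of an attempt. For $l\notin I$ we have $\hat G(y+\alpha e(l))=\hat G(y)+\alpha e(l)$, and hence $Ae(l)=e(l)$. So $\Phi(y)$ depends only on $y_I$, and

$$\Phi_I(y)=y_I-A_{II}^{-1}\hat G_I(y).$$

Only the components in $I$ are needed before the last step. Including the labels of $\tau'$, an attempt costs at most

$$|I|\,S+n(n+2) \tag{3.1}$$

evaluations, where $|I|$ is the cardinality of $I$.

The door $\tau'$ could lie on a loop of the graph, so a plain jump could cause cycling. We therefore change the graph after each successful attempt. Let $\pi$ be the lower neighbour of $\tau$ and $\pi'$ the upper neighbour of $\tau'$. We

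$$\text{replace the links }\{\tau,\pi\},\ \{\pi',\tau'\}\quad\text{by}\quad\{\tau,\tau'\},\ \{\pi',\pi\}, \tag{3.2}$$

and move to $\tau'$. The link $\{\tau,\tau'\}$ is now the lower link of $\tau$ and the upper link of $\tau'$. The formal steps are listed in the appendix.

For a multiple $j$ of $B$, a node is said to be *below $j$* if it lies in $R^n\times(0,2^{-j}]$.

**Lemma 3.1.** *For every continuous $f$, the algorithm visits no node twice and terminates at a door of level $\nu B$. At all times:*

(i) *linked nodes have intersecting projections;*

(ii) *a link from a node below $j$ to a node not below $j$ is the upper link of a door of level $j$.*

**Proof.** When (3.2) is applied, $\tau$ has just been reached from above and $\tau'$ is unvisited. So the two deleted links have been neither traversed nor changed before. The exchange preserves all degrees. By induction, the walk is always an initial segment of the path that begins at the starting door in the current graph. This graph is finite, so the walk ends at another node of degree one.

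Statements (i) and (ii) hold for the original links. The projections of $\tau,\tau',\pi,\pi'$ all contain $\bar y$, so (3.2) preserves (i). It preserves (ii) because $\pi$ and $\pi'$ lie between the same two consecutive levels of doors. □

The output is $\bar x=p(\bar z)$, where $\bar z$ is the zero point of the last door. If $f$ has Lipschitz constant $L$, then $\bar x$ is an $(L+1)\varepsilon$-solution.

## 4. The expected number of steps

In this section $f$ has Lipschitz constant $L$. The algorithm is run with

$$s=\lceil3\log_2\log_2K\rceil,\qquad S=2^s,\qquad m=\lfloor\tfrac12\log_2K\rfloor-(2n+12)s. \tag{4.1}$$

For the analysis only, put $r=4s$ and $R=2^{r+3}$, and define $\theta,\eta>0$ by

$$\theta^2=\big(6n+(n+1)(L+1)\big)2^{-r},\qquad 2nR(B+r+1)\eta=2^{-m-r}.$$

Thus $\theta\le cS^{-2}$. We take $\varepsilon$ so small, depending on $n$ and $L$, that

$$1\le m\le S,\qquad r+3\le B,\qquad S^4\le K,\qquad \theta\le\tfrac12.$$

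In particular $B\le S^2$ and $\nu B\le2K$.

The roughness of $g$ at scale $h=2^{-i}$ is measured by

$$D_i(w)=h^{-1}\max_{l,l'}\big|g(w+he(l)+he(l'))-g(w+he(l))-g(w+he(l'))+g(w)\big|.$$

For $z\in\Omega$, let $W_i(z)=\{w\in\Gamma_i:\ |w-z|\le R2^{-i}\}$.

**Definition 4.1.** Let $j\in\{B,2B,\dots,(\nu-1)B\}$. A point $z\in\Omega$ is *$j$-regular* if

(i) $D_i(w)\le\eta$ for all $w\in W_i(z)$ and $j\le i\le j+B+r$;

(ii) $z$ has distance more than $4\cdot2^{-j}$ from all hyperplanes $z_l=0$ and $z_l=1$;

(iii) for $i=j$ and $i=j+B$, the cube of radius $\theta2^{-i}$ about $z$ lies in the interior of an $n$-simplex of level $i$.

For such a point, $A(z)$ is the Jacobian of the affine interpolant of $g$ on the simplex of level $j$ containing $z$. The point is *$j$-good* if moreover $|A(z)u|\ge\theta|u|$ for all $u$.

Let $E_j$ be the set of points of $\Omega$ that are not $j$-regular. These notions depend on $\omega$ but not on $q$. The first lemma says that the sets $E_j$ are small on average.

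**Lemma 4.2.** $\sum_j\mathbb E\operatorname{vol}E_j\le c\nu S^{-2}$.

**Proof.** Let $\Omega'$ be the set of points within distance $1$ of $\Omega$. Subtract from $g$ its value at the centre of $\Omega$, and multiply by a Lipschitz cutoff equal to one within distance $3$ of $\Omega$. The resulting function $\tilde g$ has compact support, satisfies $\int\|D\tilde g\|^2\le c$, and has the same $D_i$ as $g$ on $\Omega'$.

The Fourier multiplier of a second difference with step $2^{-i}$ has modulus at most $\min(4,4^{-i}|\xi|^2)$, and

$$\sum_{i\ge0}4^i\min(16,16^{-i}|\xi|^4)\le c|\xi|^2.$$

Plancherel's theorem therefore gives

$$\sum_{i\ge0}\int_{\Omega'}D_i(w)^2\,dw\le c. \tag{4.2}$$

Since $j\ge r+3$, the sets $W_i(z)$ in (i) lie in $\Omega'$. The points violating (i) for a given $i$ thus have volume at most

$$(2R2^{-i})^n\eta^{-2}\sum_{w\in\Gamma_i\cap\Omega'}D_i(w)^2.$$

The mean of this quantity over $\omega$ is $(2R)^n\eta^{-2}\int_{\Omega'}D_i^2$. Each $i$ occurs for at most two values of $j$. Also $R^n\le cS^{4n}$ and $\eta^{-1}\le c2^mS^{10}$. By (4.1) and (4.2), condition (i) contributes in total at most

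$$c\,4^mS^{4n+20}\le cKS^{-4}\le c\nu S^{-2}.$$

Condition (ii) contributes at most $c\sum_j2^{-j}\le c\le c\nu S^{-2}$. Condition (iii) contributes at most $c\theta$ for each $j$. □

Near a regular point, one matrix approximates $g$ at all scales from $2^{-j}$ to $2^{-j-B}$. The approximation is much better at grid points, which is why the iterates $y^t$ are rounded.

**Lemma 4.3.** *Let $z$ be $j$-regular, and put $\rho(x)=|g(x)-g(z)-A(z)(x-z)|$. If $j\le i\le j+B$ and $|x-z|\le4\cdot2^{-i}$, then*

$$\rho(x)\le\theta^2\,2^{-i}. \tag{4.3}$$

*If in addition $x\in\Gamma_i$ and $i\le j+B-m$, then*

$$\rho(x)\le\theta^2\,2^{-i-m}. \tag{4.4}$$

**Proof.** Write $A=A(z)$, $W_a=W_a(z)$ and $J=j+B+r$. For $j\le a\le J$, let $w_a$ be a point of $\Gamma_a$ nearest to $z$. Fix $l$, and call $2^a(g(w+2^{-a}e(l))-g(w))$, for $w\in W_a$, a slope of level $a$.

Slopes at neighbouring points of $W_a$ differ by at most $\eta$. Hence any two slopes of level $a$ differ by at most $2nR\eta$. For $a<J$, the slope at $w_a$ is the mean of two slopes of level $a+1$. By property (c), $Ae(l)$ is a slope of level $j$. It follows that every slope is within $2nR(B+r+1)\eta=2^{-m-r}$ of $Ae(l)$.

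Put $u(x)=g(x)-Ax$, so that $\rho(x)=|u(x)-u(z)|$. Summing along grid edges gives

$$|u(w)-u(w')|\le n2^{-m-r}|w-w'|\qquad(w,w'\in W_a). \tag{4.5}$$

Moreover, $u$ has Lipschitz constant $(n+1)(L+1)$.

To prove (4.3), round $x$ and $z$ to $\Gamma_{i+r}$. The rounded points belong to $W_{i+r}$ and are at most $5\cdot2^{-i}$ apart. Hence

$$\rho(x)\le5n2^{-m-r-i}+(n+1)(L+1)2^{-r-i}\le\theta^22^{-i}.$$

To prove (4.4), apply (4.5) along the chain $x,w_i,w_{i+1},\dots,w_J$, whose length is at most $6\cdot2^{-i}$. Since $J\ge i+m+r$,

$$\rho(x)\le6n2^{-m-r-i}+(n+1)(L+1)2^{-J}\le\theta^22^{-i-m}.\qquad\square$$

Let *slab $j$* consist of the nodes that are below $j$ but not below $j+B$. For a $j$-good zero $z$ of $G$, let $\mathcal T_j(z)$ be the set of nodes below $j$ whose projection has a point within $2^{-j}$ of $z$. The next lemma shows that the path skips slab $j$ in this region, whatever jumps it has made before.

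**Lemma 4.4.** *Let $z$ be a $j$-good zero of $G$, and suppose that the path enters $\mathcal T_j(z)$. Then it enters at a door of level $j$, the attempt at this door succeeds, and no further node of slab $j$ is visited. In this attempt $|I|=k(p(z))=k(\bar x)$.*

**Proof.** Write $h=2^{-j}$, $h'=2^{-j-B}$, $A=A(z)$ and $\mathcal T=\mathcal T_j(z)$. Let $\tau$ and $\tau'$ be the simplices of levels $j$ and $j+B$ containing $z$.

Consider a node below $j$ whose projected vertices are within $4\cdot2^{-i}$ of $z$, where $j\le i\le j+B$. Averaging (4.3) over the vertices shows that each of its zero points $x$ satisfies $|A(x-z)|\le\theta^22^{-i}$. Therefore

$$|x-z|\le\theta2^{-i}. \tag{4.6}$$

By Lemma 3.1(i), a node below $j$ that is linked to a node of $\mathcal T$ projects within $3h$ of $z$. By (4.6), it then belongs to $\mathcal T$. By (4.6) and Definition 4.1(iii), the only possible door of level $j$ in $\mathcal T$ is $\tau$. Lemma 3.1(ii) now shows that the path enters $\mathcal T$ through the upper link of $\tau$.

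Next, consider a door of level $j+B$ in $\mathcal T$. Its zero point satisfies (4.6) for $i=j$. If (4.6) holds for some $i<j+B$, the vertices are within $\theta2^{-i}+h'\le4\cdot2^{-i-1}$ of $z$, so (4.6) holds for $i+1$. The zero point is thus within $\theta h'$ of $z$, and the door is $\tau'$.

Conversely, let $H$ be the affine interpolant of $G$ on $\tau'$. By (4.3), the map $x\mapsto x-A^{-1}H(x)$ sends $\tau'$ into the cube of radius $\theta h'$ about $z$, which lies in $\tau'$. This map has a fixed point, so $\tau'$ is a door. It belongs to $\mathcal T$, and so it is unvisited when the path reaches $\tau$.

By Definition 4.1(ii), an attempt is made at $\tau$, and $\hat G=G$ within $4h$ of $z$. We have $|y^0-z|\le h$. If $|y^t-z|\le2^{-j-tm}$ and $t\le S-1$, then (4.4) gives

$$|\Phi(y^t)-z|\le\theta^{-1}\rho(y^t)\le\theta\,2^{-j-(t+1)m}.$$

Rounding adds at most $\frac122^{-j-(t+1)m}$, so the induction continues. It ends with $|\bar y-z|\le\theta h'$. Thus $\bar y$ is interior to both $\tau$ and $\tau'$, and the attempt succeeds.

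The path is now in the part of $\mathcal T$ below $j+B$. The only link leaving this part is the upper link of $\tau'$, which has been used. So the path stays there, and $|\bar z-z|\le2h$. The last assertion follows from Definition 4.1(ii). □

Call a node of slab $j\ge B$ *exceptional* if it belongs to none of the sets $\mathcal T_j(z)$. All nodes of slab $0$ are also called exceptional. Let $Y$ be the total number of exceptional nodes, visited or not.

**Lemma 4.5.** $\mathbb EY\le c\sigma^{-n}KS^{-2}$.

**Proof.** Fix $\omega$ and $j\ge B$. Let $\pi$ be an $(n+1)$-simplex of layer $i$, $j\le i<j+B$, or an $n$-simplex of level $i=j$. Let $U$ be the cube of radius $2\cdot2^{-i}$ about one of its projected vertices. We may assume $U\subset\Omega$, since otherwise $\pi$ is never complete. We claim that

$$\Pr(\pi\text{ is an exceptional node})\le c\sigma^{-n}\big(\theta2^{-in}+\operatorname{vol}(E_j\cap U)\big). \tag{4.7}$$

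There are three cases, and which one applies does not depend on $q$. If $z\in U$ is $j$-regular, then (4.3) holds on all of $U$.

*Case 1: $U\subset E_j$.* Then (4.7) follows from Lemma 2.2(ii).

*Case 2: $U$ contains a $j$-regular point $z$ that is not $j$-good.* The least singular value of $A(z)$ is at most $\sqrt n\,\theta$. By (4.3), $g(U)$ lies within $c\theta2^{-i}$ of a hyperplane. Its diameter is at most $c2^{-i}$, so its convex hull has volume at most $c\theta2^{-in}$. The simplex $\pi$ can be complete only if $-q$ lies in this hull.

*Case 3: $U$ contains a $j$-regular point $z$, and all its $j$-regular points are $j$-good.* Suppose that $\pi$ is complete, with zero point $x$, and write $A=A(z)$. Averaging (4.3) gives $|G(z)+A(x-z)|\le\theta^22^{-i}$. Hence

$$|G(x')-A(x'-x)|\le2\theta^22^{-i}\qquad(x'\in U).$$

The cube of radius $2^{-i}$ about $x$ lies in $U$. Since $2\theta\le1$, the map $x'\mapsto x'-A^{-1}G(x')$ sends this cube into itself. By Brouwer's theorem, $G$ has a zero $z^*$ in it. If $z^*\notin E_j$, then $z^*$ is $j$-good and $\pi\in\mathcal T_j(z^*)$. So $\pi$ can be exceptional only if $G$ has a zero in $E_j\cap U$, and Lemma 2.2(i) gives (4.7).

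For given $i$ there are at most $c2^{in}$ such simplices, and each point lies in at most $c$ of their cubes. Now sum (4.7), use Lemma 2.2(iii) for slab $0$, and average over $\omega$. By Lemma 4.2,

$$\mathbb EY\le c\sigma^{-n}B\Big(1+\nu\theta+\sum_j\mathbb E\operatorname{vol}E_j\Big)\le c\sigma^{-n}KS^{-2}.\qquad\square$$

**Theorem 4.6.** *Let $f$ have Lipschitz constant $L$, and let $\varepsilon$ be sufficiently small in terms of $n$ and $L$. The algorithm with parameters (4.1) returns an $(L+1)\varepsilon$-solution $\bar x$ after at most*

$$(2+o(1))\,k\,\Lambda(\varepsilon)+X$$

*evaluations and at most $X$ pivot steps, where $k=k(\bar x)$ and*

$$\mathbb EX\le c\sigma^{-n}\frac{\Lambda(\varepsilon)}{(\ln\ln(1/\varepsilon))^2}.$$

*The same bound holds with $k$ equal to the largest value of $k(x)$ over the exact solutions for $f+q$. The evaluations take place at no more than $(2+o(1))\Lambda(\varepsilon)+X$ points. The term $o(1)$ depends only on $n$ and $\varepsilon$.*

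**Proof.** By Lemma 4.4, the path visits at most one non-exceptional node in each slab, and this node is a door. By (3.1) it costs at most $kS+c$ evaluations, for either meaning of $k$, at no more than $S+c$ points. An exceptional node costs at most $cS$ evaluations and one pivot step.

The total is therefore at most $k\nu S+X$ evaluations at $\nu S+X$ points, where $X=c(\nu+SY)$. Now

$$\nu S\le K/m+S=(2+o(1))K/\log_2K=(2+o(1))\Lambda(\varepsilon).$$

Lemma 4.5 gives $\mathbb EX\le c\sigma^{-n}K/S$, and $S\ge(\log_2K)^3$. □

## 5. A lower bound for all algorithms

An *algorithm* for a class $\mathcal F$ may be randomized, may know $n$, $\sigma$ and $\varepsilon$, and chooses each evaluation measurably from the earlier ones. For every $f\in\mathcal F$ it must return an $\varepsilon$-solution with probability one. Let $T(\mathcal F,\varepsilon)$ be the infimum, over all algorithms, of the supremum over $f\in\mathcal F$ of the expected number of evaluations.

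Let $\mathcal F_k$ be the class of functions with Lipschitz constant one such that $k(x)\le k$ for every solution $x$ and every $q\in[-\sigma/2,\sigma/2]^n$. The class $\mathcal F_n$ contains all functions with Lipschitz constant one.

**Theorem 5.1.** *Fix $n$, $\sigma$ and $1\le k\le n$. Then $T(\mathcal F_k,\varepsilon)\ge(2k-o(1))\Lambda(\varepsilon)$ as $\varepsilon\to0$.*

**Proof.** Put

$$\lambda=\ln(1/\varepsilon),\qquad\beta=\lambda^{-1/2},\qquad b=2\lceil\lambda^{1/2}\ln^2\lambda\rceil.$$

Let $M$ be the largest integer with $\sigma b^{-M}\ge\varepsilon$. Then $M\sim2\Lambda(\varepsilon)$ and $M\beta^2\to0$. We may assume $\beta\le\frac12$.

We construct a random increasing bijection $\psi:[-\frac14,\frac14]\to[0,1]$. Dividing $[-\sigma/2,\sigma/2]$ into $b^t$ equal parts gives the intervals of generation $t$. For each such interval $P$, let $d_P(y)$ be the distance from $y$ to the complement of $P$. Let the numbers $\xi_P$ be independent and uniform on $[-1,1]$. Put

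$$\psi_0(y)=\tfrac12+2y,\qquad\psi_{t+1}=\psi_t+\beta\sum_P\xi_Pd_P,\qquad\psi=\psi_M.$$

The sum runs over the *active* intervals of generation $t$, namely those on which the slope of $\psi_t$ lies in $[\frac32,\frac52]$. Since $b$ is even, $\psi_t$ is affine on each interval of generation $t$. All slopes lie in $[1,3]$.

For $l\le k$ let $f_l(x)=\psi^{-1}(x_l)$, with an independent copy of $\psi$ for each $l$. For $l>k$ let $f_l=1$. Then $f\in\mathcal F_k$. It suffices to show that, on average over this random $f$, each $f_l$ with $l\le k$ is evaluated at least $(1-o(1))M$ times.

Fix $l\le k$ and put $y=-q_l$. Let $P_t$ be the interval of generation $t$ containing $y$, and let $Q_t=\psi(P_t)=\psi_t(P_t)$. The position $a_t\in\{0,\dots,b-1\}$ of $P_{t+1}$ in $P_t$ is uniformly distributed. List in order the $l$-th coordinates of the points at which $f_l$ is evaluated, and append the $l$-th coordinate of the output. Let $u_t$ be the first entry that lies in $Q_t$, if there is one. For $0\le t<M$ we bound three probabilities.

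First, an $\varepsilon$-solution $x$ satisfies $|\psi^{-1}(x_l)-y|\le\varepsilon$. So $x_l\in Q_{M-1}\subset Q_t$ unless $a_{M-1}\in\{0,b-1\}$. Hence $u_t$ fails to exist with probability at most $2/b$.

Second, for given $y$, the slopes of $\psi_t$ on $P_t$ form a martingale that starts at $2$ and has increments bounded by $\beta$. By Chebyshev's inequality, $P_t$ is inactive with probability at most $4M\beta^2$.

Third, fix $q$, the random choices of the algorithm, and all coefficients except $\xi=\xi_{P_t}$. This determines $Q_t$, the activity of $P_t$, and $\psi^{-1}$ outside $Q_t$. It therefore determines $u_t$, including whether it exists. Suppose that $P_t$ is active and that $d=\min(a_t,b-a_t)\ge1$. The left endpoint of $Q_{t+1}$ is a constant plus $\beta\xi d\,\sigma b^{-t-1}$, and the length of $Q_{t+1}$ is at most $3\sigma b^{-t-1}$. So $u_t\in Q_{t+1}$ has conditional probability at most $3/(2\beta d)$. Averaging over $a_t$ gives

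$$\Pr(P_t\text{ is active and }u_t\in Q_{t+1})\le\frac1b+\frac{3(1+\ln b)}{\beta b}=o(1).$$

Thus the list has an entry in $Q_t\setminus Q_{t+1}$ with probability $1-o(1)$, uniformly in $t$. These $M$ sets are disjoint, so the expected length of the list is at least $(1-o(1))M$. All entries but one are evaluations. □

Applying Theorem 4.6 with $\varepsilon/2$, we obtain the main result. Its second lower bound follows from the count of evaluations of $f_1$ in the proof above.

**Corollary 5.2.** *Fix $n\ge2$, $0<\sigma\le\frac12$ and $1\le k\le n$. As $\varepsilon\to0$,*

$$T(\mathcal F_k,\varepsilon)\sim2k\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

*If all components at one point count as a single evaluation, the same holds with $2$ in place of $2k$.*

## 6. Hölder continuous functions

For $0<\gamma\le1$, let $\mathcal H_\gamma$ be the class of functions with $|f(x)-f(x')|\le|x-x'|^\gamma$. We show that the logarithmic cost disappears as soon as $\gamma<1$. In this section constants depend on $n$ and $\gamma$.

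The upper bound uses bisection guided by the topological degree, as in [8]. For the lower bound, call a map $F:\{0,\dots,N\}^n\to\{0,\pm e(1),\dots,\pm e(n)\}$ a *discrete Brouwer function* if $w+F(w)$ always lies in the grid and no two points at distance one receive opposite nonzero values. Every such function has a zero. Chen and Teng [3] proved that, for fixed $n\ge2$ and large $N$, every randomized algorithm that finds a zero needs at least $N^{n-1}/c$ expected queries for some $F$.

**Theorem 6.1.** *Let $0<\varepsilon\le\sigma/(16n+8)$, and put $V=(\varepsilon^{1-1/\gamma}/\sigma)^{n-1}$. Then*

$$V/c\le T(\mathcal H_\gamma,\varepsilon)\le cV\qquad(\gamma<1),$$

$$\sigma^{1-n}/c\le T(\mathcal H_1,\varepsilon)\le c\,\sigma^{1-n}\ln(1/\varepsilon).$$

**Proof.** We begin with the upper bounds. Take $\omega=0$, and let $K$ now be the least integer with $2\cdot2^{-\gamma K}\le\varepsilon$. We stop as soon as a point with $|G(z)|\le\varepsilon$ is evaluated. Note that $|G(z)-G(z')|\le2|z-z'|^\gamma$ for $|z-z'|\le1$.

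To *test* a cube of the grid $\Gamma_j$, $j\le K$, evaluate $G$ at the centres of its facets. An $(n-1)$-dimensional cell of side $2^{-i}$ is *critical* if $|G|\le2\cdot2^{-\gamma i}$ at its centre. Divide each critical cell into $2^{n-1}$ equal cells and repeat. A critical cell with $i=K$ stops the algorithm.

If the algorithm does not stop, the boundary of the cube is covered by cells on each of which a known component of $G$ has a known strict sign. Any two continuous maps with these signs are linearly homotopic without zeros on the boundary. So the signs determine the degree of $G$ on the cube.

Since $\Delta\le\frac32$ in (2.1), $G$ has degree one on the cube of side $6$ centred at an integer point nearest to $v$. Test its unit subcubes and choose one with nonzero degree. Then, $K$ times, test the $2^n$ subcubes of the current cube and choose one with nonzero degree. The last cube contains a zero, so $|G|\le\varepsilon$ at its centre.

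The tested cubes of $\Gamma_j$ have at most $c2^{(n-1)(i-j)}$ boundary cells of side $2^{-i}$. A fixed cell is critical with probability at most $c\delta_i^n$, where $\delta_i=2^{-\gamma i}/\sigma$. At most $c2^{nj}$ cubes of $\Gamma_j$ can ever be tested as $q$ varies. The expected cost is therefore at most

$$cK+c\sum_{i=0}^K2^{(n-1)i}\sum_{j\le i}\min\big(2^{-(n-1)j},\,2^j\delta_i^n\big)\le c\sum_{i=0}^K\big(2^{(1-\gamma)i}/\sigma\big)^{n-1}.$$

Here the inner sum is at most $c\delta_i^{n-1}$, since its terms decay geometrically on both sides of $2^{-j}=\delta_i$. This proves both upper bounds.

For the lower bounds, let $F$ be a discrete Brouwer function. Place its grid on $[-\frac12,\frac12]^n$, and let $H$ be the multilinear interpolant of $-F$. Extend $H$ to $[-1,1]^n$ by

$$H\big(\tfrac{1+t}2u\big)=(1-t)H(u/2)+tu\qquad(|u|=1,\ 0\le t\le1).$$

Then $H$ maps $[-1,1]^n$ into itself, is the identity on the boundary, and has Lipschitz constant at most $c_0N$, where $c_0$ depends only on $n$.

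On a grid cell with no zero of $F$ among its vertices we have $\sum_l|H_l|=1$, so $|H|\ge1/n$. If $u_l=\pm1$, then $u_lH_l(u/2)\ge0$. Hence the extension has norm at least

$$\max\big(t,\ (1-t)|H(u/2)|-t\big).$$

When $|H(u/2)|\ge1/n$, this is at least $\kappa=1/(2n+1)$. Consequently any point with $|H|<\kappa$ yields a zero of $F$ after $2^n$ further queries.

Put $\mu=\lfloor\kappa\sigma/(8\varepsilon)\rfloor\ge1$, and divide $C$ into $\mu^n$ equal cubes. On the cube with centre $a$, define

$$\Psi(x)=a+\frac1{2\mu}H(2\mu(x-a)),\qquad f=\sigma(\Psi-o).$$

The map $\Psi$ is continuous, sends each small cube into itself, and is the identity on the boundary of $C$. For $h=|x-x'|$,

$$|f(x)-f(x')|\le\sigma\min(c_0Nh,\ h+2/\mu)\le\sigma h+\sigma(c_0N)^\gamma(2/\mu)^{1-\gamma}h^\gamma.$$

Choose the largest integer $N\ge0$ with $\sigma(c_0N)^\gamma(2/\mu)^{1-\gamma}\le\frac12$. Then $(N+1)^{n-1}\ge V/c$. We may assume that $N$ is large, since every algorithm needs at least one evaluation. With this choice $f\in\mathcal H_\gamma$.

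The point $y=o-q/\sigma$ is uniform on $C$. With probability $(\kappa/4)^n$ it lies within $\kappa/(8\mu)$ of some centre $a$. In that event an $\varepsilon$-solution $x$ solves (1.1) for $\sigma(\Psi-y')$, with $|y'-a|\le\kappa/(4\mu)$. The boundary conditions exclude $x\in\partial C$, so $\Psi(x)=y'$. Hence $x$ lies in the cube with centre $a$, and $|H(2\mu(x-a))|\le\kappa/2$.

Now run any algorithm for $\mathcal H_\gamma$ with $q$ conditioned on this event. The conditioning multiplies its expected cost by at most $(4/\kappa)^n$, and each evaluation needs at most $2^n$ values of $F$. This finds a zero of $F$, so the theorem of Chen and Teng gives both lower bounds. □

## 7. Concluding remarks

In the attempts covered by Lemma 4.4, the vertices of the new door project onto exactly $k+1$ points of $C$, the minimum pointed out in [9]. Corollary 5.2 shows that, for Lipschitz functions with a random constant term, the dimension of the face also determines the leading term of the optimal cost.

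Theorem 4.6 has a pointwise consequence. Along the accuracies $\varepsilon=2^{-2^t}$, the expectations of $X/\Lambda(\varepsilon)$ are summable. So for every Lipschitz $f$ and almost every $q$ and $\omega$, the algorithm uses at most $(2k+o(1))\Lambda(\varepsilon)$ evaluations at these accuracies.

The results concern the perturbed problem and give no bound for a prescribed value of $q$. The leading term in Theorem 4.6 dominates our bound on the remainder only for extremely small $\varepsilon$. At moderate accuracy the relevant bounds are those of Lemma 2.2 and Theorem 6.1. For $\gamma=1$ the latter leaves a factor $\ln(1/\varepsilon)$ between the upper and lower bounds, and we have not determined the exact joint dependence on $\sigma$ and $\varepsilon$.

## Appendix. The steps of the algorithm

*Step 0.* Draw $\omega$ and compute $v$. Let $\tau$ be the door of level $0$, start an empty list of jumps, and go to Step 2.

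*Step 1.* The current door $\tau$ has been reached from above. If its level is $\nu B$, output the projection of its zero point on $C$ and stop. Otherwise make the attempt of Section 3, if it is permitted. If the attempt succeeds, add $(\tau,\tau')$ to the list, make $\tau'$ the current door, and repeat Step 1.

*Step 2.* Leave the current door on its lower side.

*Step 3.* Perform pivot steps until a door is met. If it is the second member of a listed jump, continue on the lower side of the first member and repeat Step 3. If it is the first member of a listed jump, continue on the upper side of the second member and repeat Step 3. A door that occurs in both roles is treated as a second member when met from above, and as a first member when met from below.

*Step 4.* The door is not listed. If it was met from above, make it the current door and go to Step 1. Otherwise leave it on its upper side and go to Step 3.
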